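\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath, amsthm, amssymb, natbib}
\usepackage{algorithm, algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\sech}{sech}
\newcommand{\msefull}{\mathrm{MSE}_{\mathrm{full}}}
\newcommand{\msehat}{\widehat{\mathrm{MSE}}_{\epsilon}}
\newcommand{\Rall}{\widehat R_{\mathrm{all}}}
\newcommand{\Rone}{\widehat R_{\mathrm{one}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
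\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On Closing the Thinning Gap in Small Area Model Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small area models are usually validated on the same survey estimates that were used to fit them. Data thinning gives an unbiased estimate of mean squared error (MSE) in this setting, but for a model fitted to only part of the data. Kawano, Parker and Li left open whether several thinning levels can be combined to reduce the resulting gap without inflating the variance. We show that they can, and we find the limit. For any estimator whose loss has finite variance, a combination of $n+1$ levels estimates the full-data MSE with bias at most $e^{-n}$ standard deviations of the loss. No continuity is needed, and a randomized version refits the model only once. Now consider $m$ areas with comparable sampling variances, and estimators that stay within one standard error of the direct estimates. Among all validation procedures with a bounded number of refits and bias at most $e^{-L}$, the least worst-case variance has exact order $1+L^{3/2}/\sqrt{m+L}$. With one refit it is asymptotic to $8L$ as $L/m\to\infty$. Bias $\exp\{-o(m^{1/3})\}$ is attainable with asymptotically the variance of the true loss, and the exponent $1/3$ is optimal even with polynomially many refits. With a single thinning level, bounded variance forces a bias of order at least $m^{-1/2}$.
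\end{abstract}

\section{Introduction}

Small area estimation (SAE) supplies local figures on income, employment and health when a survey is too sparse to support them directly. The figures come from models that share information across areas, and different models can give quite different answers. An agency therefore needs to know the accuracy of the estimates it is about to publish. Often its only data are one direct estimate and one sampling variance per area.

\citet{kawano} address this problem with data thinning \citep{neufeld}. A fraction $\epsilon$ of the information in each direct estimate is used for fitting, and the rest for testing. Their main result, Theorem~3.2, gives an unbiased estimator of the MSE of the fit to the thinned data. The published fit, however, uses all the data. They call the difference between the two MSEs the \emph{thinning gap}, and they show that reducing it by letting $\epsilon\to1$ makes the variance diverge. Linear and quadratic extrapolation over $\epsilon$ did not help in their experiments. They close by asking for a multi-$\epsilon$ estimator with a smaller gap and no variance inflation.

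\subsection{Existing Approaches and Their Limitations}

Methods for estimating the full-data MSE in the Gaussian model have at least one of the following limitations.
\begin{itemize}
\item \textbf{A shifted target (A):} The method is unbiased at one inflated noise level, so its bias is generally of first order in $1-\epsilon$.
\item \textbf{Smoothness (B):} Its guarantees require a differentiable or piecewise differentiable estimator.
\item \textbf{Known structure (C):} It needs a formula for the estimator, and the ability to refit is not enough.
\end{itemize}

The unbiased risk estimate of \citet{stein} requires weak differentiability (B). The coupled bootstrap of \citet{oliveira}, which builds on \citet{tian}, applies to arbitrary estimators. Its variance grows like $(1-\epsilon)^{-1}$, compared with $(1-\epsilon)^{-2}$ for the estimator of \citet{kawano}, but its target is again shifted (A).

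\citet{liu} use antithetic repeats, which keep the variance bounded as $\epsilon\to1$ for weakly differentiable estimators (B). \citet{chatto} prove that this coupling is optimal among exchangeable Gaussian schemes at a common noise level. For estimators with finitely many jumps they bound the randomization variance by $O((1-\epsilon)^{-1/2})$, and by $O(1)$ when the jumps are known (C). A choice of coupling does not change the bias (A).

Exponentially small bias has been obtained by \citet{chen} for the welfare of thresholding decisions, together with minimax lower bounds. They smooth the known decision rule with a sinc kernel (C). When microdata are available one can split the survey itself \citep{dong}, and a similar gap appears. We consider area-level data only.

\subsection{Multi-$\epsilon$ Thinning for Area-level Models}

We strengthen the theorem of \citet{kawano} in two steps. First, Theorem~\ref{thm:main} replaces the thinned-data target by the full-data target, up to an error that is exponentially small in the number of thinning levels. It is free of limitations (A)--(C).

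Second, Theorem~\ref{thm:tradeoff} determines the best possible tradeoff between bias and variance. Its lower bound covers every procedure that learns about the estimator by refitting it, including nonlinear procedures that choose their refits adaptively. For a fixed number of areas, bias $\delta$ costs variance of order $\log(1/\delta)$. Every single-level scheme, antithetic or not, pays at least order $1/\delta$ (Proposition~\ref{prop:single}).

Our estimators use known tools. Adding noise and extrapolating is the SIMEX idea of \citet{cook}. Chebyshev-type nodes are used to stabilize zero-noise extrapolation in quantum computing \citep{krebsbach}. Our sharp constant comes from the differentiation formula of \citet{boas37}. Its error for functions that are not band-limited is studied by \citet{butzer}, and related randomized shift rules appear in \citet{theis}. To our knowledge, the guarantees for arbitrary estimators, their dependence on $m$, and the matching lower bounds are new.

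Section~\ref{sec:background} reviews the setting. Section~\ref{sec:validation} presents the estimator and the tradeoff, and Section~\ref{sec:discussion} discusses what remains open. The longer proofs are in the Appendix.

\section{Background}\label{sec:background}

\subsection{Area-level Estimation}

Let $y=(y_1,\dots,y_m)$ be direct estimates of the area means $\theta=(\theta_1,\dots,\theta_m)$, with sampling variances $d_1,\dots,d_m$. Write $D=\operatorname{diag}(d_i)$. A \emph{rule} is a Borel map $\hat\theta:\R^m\to\R^m$ that turns direct estimates into published estimates. With $|\cdot|$ the Euclidean norm, define
\[
\Loss(u)=\frac1m|\hat\theta(u)-\theta|^2,\qquad \msefull=\E\Loss(y).
\]

\subsection{Gaussian Data Thinning}

We index thinning by $t=(1-\epsilon)/\epsilon$. Draw $\omega\sim\cN(0,D)$ independently of $y\sim\cN(\theta,D)$. The rescaled training and test data are
\[
y_t=y+\sqrt t\,\omega\qquad\text{and}\qquad y-\omega/\sqrt t .
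\]
They are independent and both have mean $\theta$. Put $R(t)=\E\Loss(y_t)$, so that $R(0)=\msefull$. With $\bar d=m^{-1}\sum_i d_i$, Theorem~3.2 of \citet{kawano} says that
\[
\msehat=\frac1m\bigl|\hat\theta(y_t)-y+\omega/\sqrt t\bigr|^2-\Bigl(1+\frac1t\Bigr)\bar d
\]
has mean $R(t)$. Subtracting the mean-zero term $(|\omega|^2/m-\bar d)/t$ gives the coupled bootstrap form of \citet{oliveira},
\begin{equation}\label{eq:Q}
Q_t=\frac1m|\hat\theta(y_t)-y|^2+\frac{2}{m\sqrt t}\,\omega\cdot\{\hat\theta(y_t)-y\}-\bar d .
\end{equation}

We apply the \emph{same} rule at every level, so the fitting software always receives the original variances $d_i$. \citet{kawano} pass it $d_i/\epsilon$ in their examples. Their theorem covers either choice, and ours uses the first.

\subsection{Motivating Example: Estimation after Model Selection}

Suppose that an analyst chooses the number of spatial basis functions by an information criterion and then publishes the selected Fay--Herriot fit. The resulting rule jumps wherever the selection changes, and the jump surfaces are rarely available in closed form. In practice the rule can only be examined by running it.

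Following \citet{efron}, \citet{fay} also kept each estimate within one standard error of the direct estimate. This safeguard places any rule in the \emph{limited translation} class
\[
\cG=\bigl\{\hat\theta:\ |\hat\theta_i(u)-u_i|\le\sqrt{d_i}\ \text{ for all } u\in\R^m \text{ and all } i\bigr\}.
\]
We use $\cG$ to state worst-case results. Theorem~\ref{thm:main} is not restricted to it.

\section{Full-Data MSE Validation with Data Thinning}\label{sec:validation}

\subsection{Assumptions and Conventions}

\begin{assumption}\label{assump}
The direct estimates satisfy $y\sim\cN(\theta,D)$, where $\theta\in\R^m$ is fixed and the $d_i>0$ are known.
\end{assumption}

This is the assumption of \citet{kawano}, and it is in force throughout. We choose the unit of measurement so that $\bar d=1$, and we write $d_*=\max_i d_i\ge1$. Moments are taken over both the sampling and the auxiliary randomization, and $\|X\|_p=(\E|X|^p)^{1/p}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

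\subsection{MSE Estimation using Several Thinning Levels}

Fix an integer $n\ge1$ and a number $\kappa\in(0,1]$. For $k=0,\dots,n$, define levels and weights by
\begin{equation}\label{eq:grid}
b=\frac15\sqrt{\frac{n}{m+n}},\qquad
t_k=b\Bigl(\frac{\kappa^2}{4n^2}+\sin^2\frac{k\pi}{2n}\Bigr),\qquad
w_k=\prod_{j\ne k}\frac{t_j}{t_j-t_k}.
\end{equation}
The training fractions are $\epsilon_k=1/(1+t_k)$, and $w_k$ has sign $(-1)^k$. Put $\Lambda=\sum_k|w_k|$. The estimator
\[
\Rall=\sum_{k=0}^n w_kQ_{t_k}
\]
takes $n+1$ refits. Algorithm~\ref{alg} gives an estimator with the same mean that takes one.

\begin{algorithm}[h]
\caption{Multi-$\epsilon$ thinning with one refit}\label{alg}
\begin{algorithmic}[1]
\Require Direct estimates $y$, variances $D$, a rule $\hat\theta$, and the grid \eqref{eq:grid}
\State Draw $\omega\sim\cN(0,D)$ and, independently, an index $J$ with $\Prob(J=k)=|w_k|/\Lambda$
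\State Apply the rule to $y+\sqrt{t_J}\,\omega$ and compute $Q_{t_J}$ from \eqref{eq:Q}
\State \Return $\Rone=(-1)^J\Lambda\, Q_{t_J}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Full-data MSE estimation]\label{thm:main}
The weights satisfy $\Lambda\le\cosh\kappa<1.55$. For every rule and every $\theta$ with $\E\Loss(y)^2<\infty$, the estimators $\Rall$ and $\Rone$ have the same mean, and
\begin{equation}\label{eq:bias}
\bigl|\E\Rall-\msefull\bigr|\le e^{-n}\sd\{\Loss(y)\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:var}
\sd(\Rall)\le\Lambda\max_k\sd\{\Loss(y_{t_k})\}+\nu,\qquad
\sd(\Rone)\le\Lambda\max_k\|\Loss(y_{t_k})\|_2+\nu,
\end{equation}
where
\[
\nu^2=400\,d_*\bigl\{1+\max_kR(t_k)\bigr\}\,\frac{n^{3/2}\sqrt{m+n}}{\kappa^2m}.
\]
\end{theorem}

\begin{proof}
\emph{Weights.} By Lagrange interpolation, $\sum_kw_kP(t_k)=P(0)$ for every polynomial $P$ of degree at most $n$. Let $P_n$ be the Chebyshev polynomial of degree $n$, and take $P(t)=P_n(1-2(t-t_0)/b)$. Then $P(t_k)=(-1)^k$, so
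\[
\Lambda=P(0)=P_n\Bigl(1+\frac{\kappa^2}{2n^2}\Bigr)\le P_n\Bigl(\cosh\frac\kappa n\Bigr)=\cosh\kappa .
\]

\emph{Bias.} Put $Z=D^{-1/2}(y-\theta)$. The likelihood ratio of the law of $y_t$ to the law of $y$, evaluated at $y$, is
\[
\rho_t=(1+t)^{-m/2}\exp\Bigl\{\frac{t|Z|^2}{2(1+t)}\Bigr\}.
\]
For $s,t\in[0,1)$, the chi-squared moment generating function gives
\begin{equation}\label{eq:kernel}
\E\rho_s\rho_t=(1-st)^{-m/2}=\sum_{j\ge0}a_j(st)^j,\qquad a_0=1,\quad a_j>0 .
\end{equation}
In particular $R(t)=\E[\Loss(y)\rho_t]$ is finite. Let $\rho=\sum_kw_k\rho_{t_k}$, which has mean one. Both estimators have mean $\sum_kw_kR(t_k)$, so their bias is $\Cov(\Loss(y),\rho)$.

The sum $\sum_kw_kt_k^j$ vanishes for $1\le j\le n$. Also $t_n\le5b/4$, so $16t_n^2\le n/(m+n)$. Hence
\[
\Var\rho=\sum_{j>n}a_j\Bigl(\sum_kw_kt_k^j\Bigr)^2
\le\frac{\Lambda^2}{16^{n+1}}(1-16t_n^2)^{-m/2}
\le16^{-n}\Bigl(1+\frac nm\Bigr)^{m/2}\le16^{-n}e^{n/2}\le e^{-2n}.
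\]
The Cauchy--Schwarz inequality gives \eqref{eq:bias}.

\emph{Variance.} Write $\xi=y-\theta$. Expanding \eqref{eq:Q} gives
\[
m\{Q_t-\Loss(y_t)\}=-2\{\hat\theta(y_t)-\theta\}\cdot\Bigl(\xi-\frac{\omega}{\sqrt t}\Bigr)
+\Bigl(|\xi|^2-m-\frac{2\,\omega\cdot\xi}{\sqrt t}\Bigr).
\]
The two factors in the first term are independent, so its second moment is at most $4(1+1/t)d_*mR(t)$. The second term has second moment $(2+4/t)\sum_id_i^2\le4(1+1/t)d_*m$. Therefore
\[
\|Q_t-\Loss(y_t)\|_2^2\le\frac{8d_*}{m}\Bigl(1+\frac1t\Bigr)\{1+R(t)\}.
\]
We have $t_k\ge t_0=\kappa^2/(20n^{3/2}\sqrt{m+n})$ and $t_0\le1/28$. Since $160\cdot\frac{29}{28}\cosh^2(1)<400$,
\begin{equation}\label{eq:noise}
\Lambda\max_k\|Q_{t_k}-\Loss(y_{t_k})\|_2\le\nu .
\end{equation}
Both bounds in \eqref{eq:var} now follow from the triangle inequality in $L^2$.
\end{proof}

\begin{remark}
The proof of \eqref{eq:bias} uses only square integrability of the loss. It therefore applies to the difference between the losses of two candidate rules. It also applies to weighted MSEs, such as the MSE of one area or the $1/d_i$-weighted MSE behind the likelihood score of \citet{kawano}. In $\Rall$, each $Q_{t_k}$ may be replaced by an average of independent or antithetic repeats, and both bounds remain valid.
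\end{remark}

\subsection{The Optimal Bias-Variance Tradeoff}

We now compare Theorem~\ref{thm:main} with every other way of validating a rule by refitting it. A \emph{procedure with $K$ refits} first sees $y$, the published fit $\hat\theta(y)$, and an independent random seed. It then evaluates $\hat\theta$ at $K$ further points, each a measurable function of everything seen so far. Finally it reports a measurable function $T$ of what it has seen. The procedure may depend on $D$. Define
\[
V_K(\delta)=\inf_T\ \sup_{\hat\theta\in\cG,\ \theta\in\R^m}\Var T,
\]
where the infimum is over procedures with $K$ refits such that $|\E T-\msefull|\le\delta$ for all $\hat\theta\in\cG$ and all $\theta\in\R^m$.

\begin{theorem}[Optimal tradeoff]\label{thm:tradeoff}
Let $m,K\ge1$ and $0<\delta\le1/10$. Put
\[
L=\log(1/\delta),\qquad \Psi=\frac{L^{3/2}}{\sqrt{m+L}} .
\]
Then
\begin{equation}\label{eq:order}
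c\Bigl(1+\frac{\Psi}{\min\{m,\log(K+2)\}}\Bigr)\le V_K(\delta)\le C\,d_*(1+\Psi).
\end{equation}
For one refit and arbitrary $d_i$,
\begin{equation}\label{eq:sharp}
\bigl|\sqrt{V_1(\delta)}-\sqrt{8L}\bigr|\le9\sqrt m .
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:upper}--\ref{app:finish}. When $K$ and $d_*$ are bounded, $V_K(\delta)$ has exact order $1+\Psi$, uniformly in $m$ and $\delta$. Extra refits help little: going from one refit to $K$ gains at most a factor of order $d_*\log(K+2)$. By \eqref{eq:sharp}, $V_1(\delta)\sim8\log(1/\delta)$ whenever $L/m\to\infty$.

For $\delta\ge e^{-m}$, Algorithm~\ref{alg} attains the upper bound in \eqref{eq:order}. For smaller $\delta$, and for \eqref{eq:sharp}, we use a non-Gaussian perturbation. Let $W^2=2L+\log(4m)$ and $r_j=(j+\frac12)\pi/W$ for $j\in\mathbb Z$. Draw $r=r_j$ with probability $(Wr_j)^{-2}$; these probabilities sum to one. Independently, draw independent uniform signs $s_1,\dots,s_m$. Refit at $y_i'=y_i+rs_id_i/\sqrt m$ and report
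\begin{equation}\label{eq:boas}
T_{\mathrm B}=1+\frac1m|\hat\theta(y)-y|^2+\frac{2W\sin(Wr)}{\sqrt m}\sum_{i=1}^ms_i\{\hat\theta_i(y')-y_i'\}.
\end{equation}

\subsection{Reducing the Gap without Inflating the Variance}

An analyst who knew $\theta$ could report $\Loss(y)$ as an unbiased estimate of $\msefull$. Its variance is a natural benchmark for inflation. The next result says how far the gap can be reduced while matching it.

\begin{corollary}[The $m^{1/3}$ threshold]\label{cor}
Let $m\to\infty$ with $d_*$ bounded, and let $\delta=e^{-L}\le1/10$ depend on $m$.
\begin{enumerate}
\item[(i)] Suppose $L=o(m^{1/3})$. Take $n=\lceil L\rceil+2$ and $\kappa=\min\{1,(n^3/m)^{1/8}\}$. Then $\Rone$ has bias at most $\delta$ on $\cG$, and
\[
\sup_{\hat\theta\in\cG,\ \theta\in\R^m}\bigl|\Var\Rone-\Var\Loss(y)\bigr|\to0 .
\]
\item[(ii)] If $L/m^{1/3}\to\infty$, then $V_K(\delta)\to\infty$ for each fixed $K$. If $L\ge m^a$ for a fixed $a>1/3$, the same holds when $K$ grows polynomially in $m$.
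\end{enumerate}
\end{corollary}

\begin{proof}
For a rule in $\cG$ we have $\Loss(y_t)\le m^{-1}\sum_id_i(1+\sqrt{1+t}\,|Z_i|)^2$ with standard normal $Z_i$. Minkowski's inequality gives, for $0\le t\le1$,
\begin{equation}\label{eq:moments}
R(t)\le(1+\sqrt{1+t})^2,\qquad \|\Loss(y_t)\|_4\le C,\qquad \|\Loss(y)\|_2\le(1+3^{1/4})^2<e^2 .
\end{equation}
The bias claim now follows from \eqref{eq:bias}.

In case (i), $\kappa\to0$ and $\nu^2\le Cd_*(n^3/m)^{1/4}\to0$. Since $w_0\ge1$, both $\Lambda$ and $\Prob(J=0)$ tend to one. By \eqref{eq:noise} and \eqref{eq:moments}, $\|\Rone-\Loss(y_{t_0})\|_2\to0$ uniformly. Next, $mt_0^2\le\kappa^4\to0$, so $\|\rho_{t_0}-1\|_2\to0$ by \eqref{eq:kernel}. By Cauchy--Schwarz and \eqref{eq:moments}, the first two moments of $\Loss(y_{t_0})$ differ from those of $\Loss(y)$ by $o(1)$, uniformly. This proves (i). Part (ii) follows from \eqref{eq:order}.
\end{proof}

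A single thinning level cannot come close to this, however its repeats are arranged.

\begin{proposition}[The cost of a single level]\label{prop:single}
Fix $t>0$. Suppose that, for each rule in $\cG$, a possibly randomized statistic $T$ satisfies $\E T=R(t)$ for all $\theta$. If the bias for $\msefull$ is at most $\delta\le1/10$ for all such rules and all $\theta$, then
\[
\sup_{\hat\theta\in\cG,\ \theta\in\R^m}\Var T\ge\frac{c}{\delta\sqrt m}.
\]
\end{proposition}

See Appendix~\ref{app:elementary} for the proof. With the rule held fixed, the proposition covers repeated and multi-fold thinning, the coupled bootstrap, and the antithetic and control variate schemes of \citet{liu} and \citet{chatto}. It allows any number of repeats. At bounded worst-case variance, these methods have bias of order at least $m^{-1/2}$. Algorithm~\ref{alg} reaches $\exp(-m^{1/3})$ with one refit.

\section{Discussion and Future Work}\label{sec:discussion}

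The tradeoff found by \citet{kawano} is largely a consequence of using one thinning level. With several levels, the gap can be made smaller than any power of $1/m$ while the variance approaches that of the true loss. A much milder tradeoff remains, and no refitting procedure avoids it.

The optimality results are worst-case statements over $\cG$ and over all $\theta\in\R^m$. For a smooth rule, antithetic thinning at one small level already works well \citep{liu}. We have not optimized the constants in \eqref{eq:grid} or studied the method on survey data, so we make no claim that it selects better models at a given $m$.

Three questions remain. The two sides of \eqref{eq:order} differ by a factor of order $\min\{m,\log K\}$ when $K$ grows. The sharp constant is unknown for $m^{1/3}\ll L\lesssim m$. Finally, like \citet{kawano}, we treat the sampling variances as known, although in practice they are estimated.

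\appendix
\section{Appendix}

Throughout the Appendix, $x=D^{-1/2}y\sim\cN(\mu,I)$ with $\mu=D^{-1/2}\theta$. Rules in $\cG$ correspond to Borel maps $g:\R^m\to[-1,1]^m$ through $\hat\theta(y)=y+D^{1/2}g(x)$. We write $Z$ for a standard normal vector, $\phi$ for its density, and $\mathbf 1$ for the vector of ones. For a vector field $F$ we put $\|F\|_\infty=\sup_u|F(u)|$. Expanding the loss gives
\begin{equation}\label{eq:mse}
\msefull=1+\frac1m\sum_id_i\,\E g_i(x)^2+\frac2m\sum_id_i\,\E[Z_ig_i(\mu+Z)].
\end{equation}
Differentiating the Gaussian density shows that $\E[Z_ig_i(\mu+Z)]=\partial_i(g_i*\phi)(\mu)$ for every bounded Borel $g$.

\subsection{Upper Bounds in Theorem~\ref{thm:tradeoff}}\label{app:upper}

Clearly $V_K\le V_1$. If $L\le m$, use $\Rone$ with $\kappa=1$ and $n=\lceil L\rceil+2\le3L$. By Theorem~\ref{thm:main} and \eqref{eq:moments}, its bias is at most $\delta$ and its variance is at most $Cd_*(1+L^{3/2}/\sqrt m)\le Cd_*(1+\Psi)$. If $L>m$, then $\Psi\ge L/\sqrt2$, and the upper bound in \eqref{eq:order} follows from the next lemma. The lemma also gives the upper half of \eqref{eq:sharp}.

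\begin{lemma}
For all $m\ge1$ and $\delta\le1/10$, the estimator \eqref{eq:boas} has bias at most $\delta$ and standard deviation at most $\sqrt{8L}+7\sqrt m$ on $\cG$.
\end{lemma}

\begin{proof}
Let $v_i=s_i\sqrt{d_i/m}$, so that $|v|=1$ and $\E vv^\top=D/m$. The last term of \eqref{eq:boas} is $2W\sin(Wr)\,v\cdot g(x+rv)$.

\emph{Bias.} For real $\zeta$, define
\[
\Gamma(\zeta)=\E[v\cdot g(x+\zeta v)]=\E\int v\cdot g(\mu+z)\,\phi(z-\zeta v)\,dz .
\]
The last expression extends to an entire function with $|\Gamma(\zeta)|\le\sqrt m\,e^{(\operatorname{Im}\zeta)^2/2}$. The last term of \eqref{eq:mse} equals $2\Gamma'(0)$. Hence
\[
\frac12(\msefull-\E T_{\mathrm B})=\Gamma'(0)-\sum_{j\in\mathbb Z}\frac{(-1)^j\Gamma(r_j)}{Wr_j^2}.
\]
The right side is the sum of the residues of $\Gamma(\zeta)/(\zeta^2\cos W\zeta)$.

Integrate this function around the rectangle $|\operatorname{Re}\zeta|\le k\pi/W$, $|\operatorname{Im}\zeta|\le W$, and let the integer $k$ tend to infinity. On the vertical sides $|\cos W\zeta|\ge1$, so their contribution vanishes. On the horizontal sides $|\cos W\zeta|\ge\sinh(W^2)$, and $|\zeta|^{-2}$ integrates to at most $\pi/W$ along each. Since $e^{-W^2/2}=\delta/(2\sqrt m)$ and $W>2.4$,
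\[
|\E T_{\mathrm B}-\msefull|\le\frac{2\sqrt m\,e^{W^2/2}}{W\sinh(W^2)}=\frac{2\delta}{W(1-e^{-2W^2})}\le\delta .
\]

\emph{Variance.} Fix $r$, and put $x'=x+rv$ and $a_i=r\sqrt{d_i/m}$. Given $x'$, the signs $s_i$ are independent with means $\tau_i=\tanh\{a_i(x_i'-\mu_i)\}$. Because $\tanh$ is odd and $1$-Lipschitz,
\[
\E\tau_i^2=\E s_i\tau_i=\E\tanh(a_i^2+a_iZ_1)\le\min(1,a_i^2).
\]
Given $x'$, the variable $v\cdot g(x')$ has variance at most one and squared mean at most $\sum_i\tau_i^2$. Its second moment given $r$ is therefore at most $1+\min(m,r^2)$. Comparing a sum with an integral gives
\[
W^2\,\E\min(m,r^2)=\sum_j\min(1,m/r_j^2)\le2+4W\sqrt m/\pi .
\]
So the last term of \eqref{eq:boas} has $L^2$ norm at most $2(W+2\sqrt m)$. The middle term lies in $[0,1]$. Thus $\sd(T_{\mathrm B})\le\frac12+2W+4\sqrt m\le\sqrt{8L}+7\sqrt m$.
\end{proof}

\subsection{Lower Bounds for Known Rules, and Proof of Proposition~\ref{prop:single}}\label{app:elementary}

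In this subsection $T$ is a randomized statistic that may depend on the rule in any way. Let $V$ be its worst-case variance over $\cG$ and $\theta$, which we may assume is finite.

\begin{lemma}\label{lem:known}
Let $0\le t\le1$ and $0\le\delta\le1/10$. Suppose that $|\E T-R(t)|\le\delta$ for all rules in $\cG$ and all $\theta$. Then, for every $W>0$,
\begin{equation}\label{eq:wave}
\sqrt V+4\ge\frac{W}{\sqrt m}e^{-tW^2/2}-\delta e^{W^2/2}.
\end{equation}
If $t=0$, then also $V\ge1/60$.
\end{lemma}

\begin{proof}
Write $\bar u=m^{-1/2}\sum_iu_i$ and take $g(u)=\sin(W\bar u)\mathbf 1$. Then
\[
R(t)=\frac32+t-\frac12e^{-2(1+t)W^2}\cos(2W\bar\mu)+\frac{2(1+t)W}{\sqrt m}e^{-(1+t)W^2/2}\cos(W\bar\mu).
\]
Draw $\mu\sim\cN(0,\alpha I)$ and let $\alpha\to\infty$. By the bias condition,
\[
\liminf_{\alpha\to\infty}\E[(T-2)\cos(W\bar\mu)]\ge\frac{W}{\sqrt m}e^{-(1+t)W^2/2}-\delta .
\]
Given $x$ and the seed, $\bar\mu$ is normal with variance $\alpha/(1+\alpha)$. The conditional mean of $\cos(W\bar\mu)$ is therefore at most $\exp\{-\frac{\alpha W^2}{2(1+\alpha)}\}$ in absolute value. By \eqref{eq:moments}, $\E|T-2|\le\sqrt V+4$. These bounds give \eqref{eq:wave}.

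For the last claim, take $g(u)=1\{u_1>0\}\mathbf 1$ and $\mu=(\pm\frac12,0,\dots,0)$. By \eqref{eq:mse}, the two MSEs differ by $\Prob(|Z_1|\le\frac12)>0.38$. The two means of $T$ then differ by at least $0.18$. The chi-squared divergence between the two laws of $x$ is $e-1$, so Cauchy--Schwarz gives $V\ge0.18^2/(e-1)>1/60$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
For $g=0$ the gap $R(t)-R(0)$ equals $t$, so $t\le\delta<1$. For $g(u)=1\{|u|^2>m\}\mathbf 1$ and $\mu=0$, symmetry gives $R(t)=1+t+\Prob\{(1+t)\chi_m^2>m\}$. By Stirling's formula, the $\chi_m^2$ density is at least $c/\sqrt m$ on $[m-\sqrt m/2,m]$. Hence, for an absolute constant $c_1>0$,
\[
\delta\ge\Prob\{m/(1+t)<\chi^2_m\le m\}\ge c_1\min(1,t\sqrt m).
\]
Lemma~\ref{lem:known}, applied at level zero, gives $V\ge1/60$. This proves the claim when $\delta\ge c_1$.

Otherwise $t\le\delta/(c_1\sqrt m)$. Apply \eqref{eq:wave} at level $t$, where the bias is zero, with $W^2=1/t$. This gives
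\[
\sqrt V+4\ge(emt)^{-1/2}\ge c(\delta\sqrt m)^{-1/2}.
\]
Since $V\ge1/60$, the left side is at most $C\sqrt V$.
\end{proof}

\subsection{An Inequality for Adaptive Refits}

The next lemma reduces the lower bound for refitting procedures to the choice of a vector field. For $\beta>0$, write
\[
k_\beta(u)=\sqrt\beta\,u\,e^{-\beta|u|^2/2}.
\]

\begin{lemma}\label{lem:reduction}
Let $T$ be a procedure with $K$ refits, worst-case bias at most $\delta\le1/10$, and worst-case variance $V<\infty$ on $\cG$. Let $F:\R^m\to\R^m$ be bounded and continuous, put $f=F*\phi$, and suppose that $\partial_if_i(0)=A>0$ for every $i$. Set
\[
B=\sqrt V+3,\qquad \eta=2(K+1)\sqrt m\,\|F\|_\infty\,\delta .
\]
\begin{enumerate}
\item[(i)] If $f(0)=0$, then $2A-\eta\le B\sqrt K\,\|f\|_\infty$.
\item[(ii)] For every $\beta>0$, we have $A-\eta\le B\bigl(1+\sqrt{K+1}\,\|f-k_\beta\|_\infty\bigr)$.
\end{enumerate}
\end{lemma}

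\begin{proof}
Since $0\le\msefull\le4$, we have $\|T-2\|_2\le B$ for every rule and every $\mu$. The same bound holds under any mixture of rules and means.

\emph{Step 1: a random rule.} For (i), let $G\equiv0$. For (ii), let $\Phi$ be a smooth centered Gaussian field on $\R^m$ with covariance $e^{-\beta|u-u'|^2/2}$, and let $G=-\beta^{-1/2}\nabla\Phi$. Then each $G_i(u)$ is standard normal, and
\begin{equation}\label{eq:cov}
\Cov\{\Phi(u),G(u')\}=k_\beta(u'-u).
\end{equation}
Put $\gamma=\E\sech^2G_i(u)$. In case (i), $\gamma=1$. In case (ii), $\gamma\ge\E e^{-Z_1^2}>1/2$.

Partition $\R^m$ into cubes of side $h$, and let $[u]$ be the center of the cube containing $u$. Given $G$, attach to the centers $q$ independent vectors $S(q)\in\{-1,1\}^m$ with mass functions
\[
\pi(s\mid G(q))=\prod_i\frac{e^{s_iG_i(q)}}{2\cosh G_i(q)} .
\]
The conditional mean of $S(q)$ is $\tanh G(q)$, taken coordinatewise. Set $g(u)=S([u])$. Every realization is a rule in $\cG$. The pair $(G,S)$ is drawn independently of $x$ and of the seed $U$.

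Let $q_0=[x],q_1,\dots,q_K$ be the centers of the cubes in which the procedure evaluates $g$. Put $\Delta_k=S(q_k)-\tanh G(q_k)$ if $q_k$ has not occurred before, and $\Delta_k=0$ otherwise. For a bounded vector field $H$ and a point $u$, define
\[
\cS(H,u)=\sum_{k=0}^K\Delta_k\cdot H(q_k-u).
\]
Given $(x,U,G)$, the $q_k$ are predictable and the $\Delta_k$ are martingale differences with conditional covariance at most $I$. Hence
\begin{equation}\label{eq:mart}
\E\,\cS(H,x)^2\le\sum_{k=0}^K\E|H(q_k-x)|^2 .
\end{equation}

\emph{Step 2: tilting the rule.} Fix $\mu$. For $|\lambda|\le\lambda_0=1/(2\sqrt m\|F\|_\infty)$, multiply the mass function at each $q$ by
\[
1+\lambda\{s-\tanh G(q)\}\cdot F(q-\mu).
\]
The result is again a mass function, and $S(q)$ now has unconditional mean $\lambda\gamma F(q-\mu)$. By \eqref{eq:mse}, the average of $\msefull$ over the tilted rule is $2+2\lambda\gamma A_h(\mu)$, where
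\[
A_h(\mu)=\frac1m\sum_id_i\,\E\bigl[Z_iF_i([\mu+Z]-\mu)\bigr].
\]
The argument of $F_i$ is within $h\sqrt m$ of $Z$. By continuity and dominated convergence, $A_h(\mu)\to A$ uniformly in $\mu$ as $h\to0$.

The tilted mean of $T-2$ equals the untilted expectation
\[
\E\Bigl[(T-2)\prod_{k=0}^K\{1+\lambda\Delta_k\cdot F(q_k-\mu)\}\Bigr].
\]
This is a polynomial in $\lambda$ of degree at most $K+1$. By the bias condition, it is within $\delta$ of $2\lambda\gamma A_h(\mu)$ on $[-\lambda_0,\lambda_0]$. Bernstein's inequality states that $|P'(0)|\le\deg(P)\max_{[-1,1]}|P|$ for every polynomial $P$. After rescaling, it gives
\begin{equation}\label{eq:score}
\bigl|\E[(T-2)\,\cS(F,\mu)]-2\gamma A_h(\mu)\bigr|\le(K+1)\delta/\lambda_0=\eta .
\end{equation}
From here on the rule is untilted, so its law does not depend on $\mu$.

\emph{Step 3: averaging over the mean.} Average \eqref{eq:score} over $\mu\sim\cN(0,\alpha I)$. Given $(x,U,G,S)$,
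\[
x-\mu\sim\cN\Bigl(\frac{x}{1+\alpha},\frac{\alpha}{1+\alpha}I\Bigr).
\]
Since $x/(1+\alpha)\sim\cN(0,I/(1+\alpha))$, the total variation distance from this conditional law to $\cN(0,I)$ tends to zero in $L^2$ as $\alpha\to\infty$. The conditional mean of $F(q_k-\mu)$ therefore differs from $f(q_k-x)$ by $o(1)$ in $L^2$, uniformly in $h$. As $|\Delta_k|\le2\sqrt m$, we obtain
\begin{equation}\label{eq:key}
2\gamma A-\eta\le\E[(T-2)\,\cS(f,x)]+o(1)\qquad(\alpha\to\infty,\ h\to0).
\end{equation}
Part (i) follows from \eqref{eq:key}, \eqref{eq:mart} and Cauchy--Schwarz. The term $k=0$ in \eqref{eq:mart} vanishes in the limit because $f([x]-x)\to f(0)=0$ uniformly.

\emph{Step 4: integration by parts.} For (ii), split $f=k_\beta+(f-k_\beta)$. By \eqref{eq:mart}, the second piece contributes at most $B\sqrt{K+1}\|f-k_\beta\|_\infty$ to \eqref{eq:key}.

For the first piece, fix $(x,U)$. Each evaluation has finitely many possible answers, so the procedure is a finite decision tree. Thus $\Theta(G)=\E[T-2\mid x,U,G]$ is a smooth function of finitely many $G(q)$, with bounded derivatives. The gradient of $\log\pi(s\mid G(q))$ in $G(q)$ is $s-\tanh G(q)$, so
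\[
\sum_q\nabla_{G(q)}\Theta\cdot k_\beta(q-x)=\E[(T-2)\,\cS(k_\beta,x)\mid x,U,G].
\]
By \eqref{eq:cov} and Gaussian integration by parts, the mean of the left side over $G$ is $\E[\Phi(x)\Theta(G)\mid x,U]$. Since $\Phi(x)$ is standard normal given $(x,U)$, this is at most $\E[(T-2)^2\mid x,U]^{1/2}$. The first piece therefore contributes at most $B$. As $2\gamma>1$, part (ii) follows.
\end{proof}

\subsection{Construction of the Vector Field}

To apply Lemma~\ref{lem:reduction}(ii), we need $F*\phi$ to approximate $k_\beta$ for a large $\beta$ while $F$ stays well below $1/\delta$.

\begin{lemma}\label{lem:field}
Let $N>0$, $M=m+900N$ and $W=(N^3/M)^{1/4}$. Suppose that $1\le\ell\le W^2$. There are $\beta>0$ and a continuous $F:\R^m\to\R^m$ such that $f=F*\phi$ satisfies
\[
\|F\|_\infty\le e^{451N},\qquad \|f-k_\beta\|_\infty\le4e^{-\ell},\qquad \partial_1f_1(0)=\dots=\partial_mf_m(0)\ge\frac{W}{4\sqrt\ell}.
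\]
\end{lemma}

\begin{proof}
The hypothesis implies $N\ge30\ell\ge30$ and $M\le N^3$. Put $\beta_0=W^2/(2\ell)$.

\emph{Step 1: an entire approximation to $e^{-\beta_0s}$.} With $r^2=2\beta_0s$, define the entire functions
\[
p(s)=\E\Bigl[Z_1\frac{\sin(Z_1r)}{r}\,1\{Z_1^2\le2\ell\}\Bigr],\qquad
\chi(s)=e^{-2s^2/M}\sum_{0\le j\le N}\frac{(2s^2/M)^j}{j!},\qquad \psi=p\chi .
\]
Then $\psi(0)\ge\E[Z_1^2\,1\{Z_1^2\le2\}]>0.42$.

Let $s\ge0$ and $r\ge0$. Since $\E[Z_1\sin(Z_1r)]=re^{-r^2/2}$,
\[
r|p(s)-e^{-\beta_0s}|\le\E[|Z_1|\,1\{Z_1^2>2\ell\}]\le e^{-\ell}.
\]
Next, $1-\chi(s)$ is the probability that a Poisson variable with mean $2s^2/M$ exceeds $N$. If $s^2\le MN/8$, this is at most $e^{(e-1)N/4-N}\le e^{-N/2}$. If $s^2>MN/8$, then $r^2\ge N^2/(\sqrt8\,\ell)\ge10N$, and $re^{-r^2/2}\le e^{-r^2/4}\le e^{-N}$. In both cases $\{1-\chi(s)\}re^{-r^2/2}\le e^{-\ell}$. Therefore
\begin{equation}\label{eq:approx}
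r\,|\psi(s)-e^{-\beta_0s}|\le2e^{-\ell}\qquad(s\ge0).
\end{equation}

\emph{Step 2: removing high frequencies.} For complex $z$, the bound $|\sin z|\le|z|e^{|z|}$ and the arithmetic--geometric mean inequality give
\[
|p(z)|\le e^{W\sqrt{2|z|}}\le e^{N+|z|^2/(2M)}.
\]
Also $\sum_{j\le N}|z|^j/j!\le2^Ne^{|z|/2}$. Hence, for real $s$ and $\sigma$,
\[
|\psi(s+\mathrm i\sigma)|\le\exp\Bigl(2N-\frac{s^2}{2M}+\frac{7\sigma^2}{2M}\Bigr).
\]
Write $\psi(s)=\int\hat\psi(\tau)e^{\mathrm i\tau s}\,d\tau$. Shifting the contour in the integral for $\hat\psi(\tau)$ to $\sigma=-M\tau/7$ gives
\[
|\hat\psi(\tau)|\le\sqrt{M/(2\pi)}\;e^{2N-M\tau^2/14}.
\]
Let $\tau_0=\sqrt{56N/M}\le1/4$ and $\psi_0(s)=\int_{-\tau_0}^{\tau_0}\hat\psi(\tau)e^{\mathrm i\tau s}\,d\tau$. Integrating the last bound, and using $\Prob(|Z_1|>z)\le e^{-z^2/2}$ for the tail, we get
\begin{equation}\label{eq:fourier}
\int|\hat\psi|\le\sqrt7\,e^{2N},\qquad \sup_{s\in\R}|\psi(s)-\psi_0(s)|\le\sqrt7\,e^{-2N}.
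\end{equation}

\emph{Step 3: deconvolution.} Put $a=4\tau_0^2\le1/4$. For $\zeta=a-\mathrm i\tau$ with $|\tau|\le\tau_0$, let
\[
H_\zeta(u)=(1-\zeta)^{-m/2-1}\,u\,\exp\Bigl\{-\frac{\zeta|u|^2}{2(1-\zeta)}\Bigr\},
\]
using the principal branch. Here $|\zeta|^2\le a/2$ and $1-a\le|1-\zeta|\le1$. It follows that
\[
\operatorname{Re}\frac{\zeta}{1-\zeta}=\frac{a-|\zeta|^2}{|1-\zeta|^2}\ge\frac a2,
\qquad
\|H_\zeta\|_\infty\le\frac{(1-a)^{-m/2-1}}{\sqrt a}\le\frac{e^{2am}}{\sqrt a}\le\frac{e^{448N}}{\sqrt a}.
\]
A Gaussian integral gives $(H_\zeta*\phi)(u)=u\,e^{-\zeta|u|^2/2}$.

Set $\beta=\beta_0+a$ and
\[
F=\sqrt\beta\int_{-\tau_0}^{\tau_0}\hat\psi(\tau)H_{a-\mathrm i\tau}\,d\tau .
\]
This field is continuous, and it is real by conjugate symmetry. With $s=|u|^2/2$,
\[
f(u)=\sqrt\beta\,u\,e^{-as}\psi_0(s),\qquad k_\beta(u)=\sqrt\beta\,u\,e^{-as}e^{-\beta_0s}.
\]

\emph{Step 4: the three bounds.} We have $a/\beta_0=448\ell/\sqrt{MN}$ and $900\ell\le\sqrt{MN}\le N^2$. Hence $\beta\le\frac32\beta_0$ and $\sqrt{7\beta/a}\le N$. By \eqref{eq:fourier}, $\|F\|_\infty\le Ne^{450N}\le e^{451N}$.

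Since $r=\sqrt{\beta_0}|u|$ and $|u|e^{-as}\le a^{-1/2}$, the bounds \eqref{eq:approx} and \eqref{eq:fourier} give
\[
\|f-k_\beta\|_\infty\le2\sqrt{3/2}\,e^{-\ell}+Ne^{-2N}\le4e^{-\ell}.
\]
Finally, $\partial_if_i(0)=\sqrt\beta\,\psi_0(0)\ge0.4\sqrt{\beta_0}\ge W/(4\sqrt\ell)$ for every $i$.
\end{proof}

\subsection{Lower Bounds in Theorem~\ref{thm:tradeoff}}\label{app:finish}

Let $T$ be a procedure with $K$ refits, worst-case bias at most $\delta$, and worst-case variance $V<\infty$.

\begin{proof}[Proof of the lower bound in \eqref{eq:order}]
Lemma~\ref{lem:known} with $t=0$ and $W^2=2L$ gives $V\ge1/60$ and $\sqrt V+5\ge\sqrt{2L/m}$. Since $\Psi\le L$, it follows that $V\ge c(1+\Psi/m)$. It remains to show that $V\ge c\Psi/\ell$ for $\ell=\log(K+2)$.

Take $N=L/500$, and let $M$ and $W$ be as in Lemma~\ref{lem:field}. Then $W^2\ge c\Psi$. If $\ell>W^2$, the claim follows from $V\ge1/60$. Otherwise, use the field of Lemma~\ref{lem:field} in Lemma~\ref{lem:reduction}(ii). In this case $N\ge30$, $K+1\le e^N$ and $m\le N^3$, so
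\[
\eta\le2e^NN^{3/2}e^{451N}e^{-500N}\le1 .
\]
Also $4\sqrt{K+1}\,e^{-\ell}\le2$. Therefore
\[
\frac{W}{4\sqrt\ell}-1\le3(\sqrt V+3).
\]
Together with $V\ge1/60$, this gives $V\ge cW^2/\ell\ge c\Psi/\ell$.
\end{proof}

\begin{proof}[Proof of the lower half of \eqref{eq:sharp}]
Let $K=1$ and $W=\sqrt{m+2L}-\sqrt m$. Define
\[
f(u)=u\,\frac{\sin(W|u|)}{|u|}.
\]
Then $\|f\|_\infty=1$, $f(0)=0$ and $\partial_if_i(0)=W$. The scalar factor is an entire function of $\sum_ju_j^2$, so $f$ extends to an entire function on $\mathbb C^m$. We deconvolve it by adding imaginary noise, as in \citet{stefanski}: put $F(u)=\E f(u+\mathrm iZ)$.

An entire function of exponential type at most $\tau$ that is bounded by one on the real line is bounded by $e^{\tau|\operatorname{Im}\zeta|}$ at each $\zeta\in\mathbb C$ \citep[Theorem~6.2.4]{boas54}. For a real unit vector $v$, this applies to $\zeta\mapsto v\cdot f(u+\zeta Z)$ with $\tau=W|Z|$. Hence $|v\cdot f(u+\mathrm iZ)|\le e^{W|Z|}$. So $F$ is well defined and continuous, and it is real by the symmetry of $Z$. Gaussian concentration for the $1$-Lipschitz function $|Z|$ gives
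\[
\|F\|_\infty\le\E e^{W|Z|}\le e^{W\sqrt m+W^2/2}=1/\delta .
\]

If $Z'$ is an independent copy of $Z$, the law of $Z'+\mathrm iZ$ is invariant under multiplication by complex numbers of modulus one. The mean value property then gives $(F*\phi)(u)=\E f(u+Z'+\mathrm iZ)=f(u)$.

Lemma~\ref{lem:reduction}(i) now applies with $A=W$ and $\eta\le4\sqrt m$. It yields
\[
\sqrt V\ge2W-4\sqrt m-3\ge\sqrt{8L}-9\sqrt m. \qedhere
\]
\end{proof}

\end{document}
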